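\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Parameter estimation in the SIR model\\beyond locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the infection and recovery rates of an SIR epidemic from its first $k$ infections, without observing recoveries.
The error is $O(k^{-1/2})$ on every graph of bounded degree, and it is $O((\log k)^{-1/2})$ on every regular graph of any degree.
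Both rates are optimal, and the worst-case error passes from polynomial to logarithmic when the degree reaches $k^{3/2}$.
\end{abstract}

\section{Introduction}

A health authority facing a new disease has to act long before the outbreak has run its course.
The right response depends on how quickly the disease is passed on and on how long a patient stays contagious, and both must be inferred from the cases seen so far.
We study this inference problem for the network version of the model of Kermack and McKendrick~\cite{KM}.

\begin{definition}[SIR model]
Let $G=(V,E)$ be a finite simple graph, let $o\in V$, and let $\lambda,\mu>0$.
At time $0$, the source $o$ is infected and all other vertices are susceptible.
An infected vertex infects each susceptible neighbor at rate $\lambda$ and recovers permanently at rate $\mu$, all independently.
\end{definition}

Case reports say who was infected and when, but they rarely say when someone stopped being contagious.
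Let $T_v\in[0,\infty]$ be the infection time of $v$, and put $U(t):=\{v:T_v\leq t\}$ and $N(t):=|U(t)|$.
Let $u_j$ be the $j$th vertex to be infected and $\tau_j$ its infection time, with $\tau_j:=\infty$ if there is no such vertex.

\begin{problem}
Estimate $\lambda$ and $\mu$ from $G$ and $\{(u_j,\tau_j)\}_{j\leq k}$.
\end{problem}

This problem is due to Clum and Mixon~\cite{CM}, who state it with a time window in place of $k$.
To our knowledge, their main theorem is the strongest guarantee available for it on networks.
It concerns $d$-regular graphs, with $d\geq3$ fixed, in which most balls of logarithmic radius are trees, and it assumes $\lambda\geq6\mu$.
Provided the outbreak escapes such a ball, their estimates are correct to within a factor of $8+o(1)$.
Thus the theorem does not give consistency.
Moreover, their algorithm needs bridges in the ball around the source, and a clustered network may have none.
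Dense graphs pose a further difficulty:

\begin{example}
Take $G=K_{d+1}$ and put $\beta:=d\lambda>\mu$.
Early in a large outbreak, $N(t)$ is close to a random multiple of $e^{(\beta-\mu)t}$, and this trend determines $\beta-\mu$ but not $\beta$ or $\mu$.
Clum and Mixon argue informally, in the mean-field limit, that nothing more can be learned.
Melikechi et al.~\cite{Mel} study the same degeneracy for noisy observations of the deterministic model.
Neither argument rules out information in the random fluctuations around the trend.
\hfill$\bigtriangleup$
\end{example}

We show that neither cycles nor density prevent consistent estimation.
On every graph of bounded degree, and for all positive rates, we obtain error $O(k^{-1/2})$.
This removes regularity, the tree-like hypothesis, the condition $\lambda\geq 6\mu$ and the factor of $8$ from~\cite{CM}.
On regular graphs, we obtain error $O((\log k)^{-1/2})$ uniformly in the degree, and polynomially small error as soon as $k$ exceeds $d^{2/3}$ by a power.
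Lower bounds show that the two rates and the threshold $d^{2/3}$ cannot be improved.

Several of our ingredients have precedents.
When recoveries are observed, the rates can be estimated by pairwise survival analysis~\cite{Kenah}.
For homogeneous mixing, martingales that reweight the number of susceptibles go back to Picard~\cite{Picard}.
In that setting, Becker and Hasofer~\cite{BH} use martingale estimating equations for partial observations, and Ball and Neal~\cite{BN} compute the likelihood of the removal times.
Our weights are products over neighbors, like those in the message passing equations of Karrer and Newman~\cite{KN}.
Those equations are exact on trees, whereas we evaluate the products at the observed infection times and get an identity on every graph.
The exponent $2/3$ is known for homogeneous mixing as the range of the branching approximation~\cite{BU} and as the sample size needed to learn an unknown population size~\cite{Baek}.

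Section~2 develops the estimator and states our results.
Section~3 proves the upper bounds, Section~4 proves the lower bounds, and Section~5 describes what remains open.

\section{Parameter estimation from reweighted survivors}

Let $d$ be an upper bound on the degrees of $G$, and put $\beta:=d\lambda$ and $\nu:=\lambda+\mu$.
We fix $K\geq4$ and assume that $\theta:=(\beta,\mu)$ lies in $\Theta:=[1/K,K]^2$.
Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $K$.

We construct the epidemic from independent clocks $\rho_u\sim\mathsf{Exp}(\mu)$ and $E_{uv}\sim\mathsf{Exp}(\lambda)$, where $v\sim u$.
Put $\xi_{uv}:=E_{uv}$ if $E_{uv}<\rho_u$, and $\xi_{uv}:=\infty$ otherwise.
Then $T_v=\min_{u\sim v}(T_u+\xi_{uv})$ for $v\neq o$.

Consider first a single edge from $o$ to $v$.
The probability that $v$ is still susceptible at time $x$ is
\[
g_\theta(x):=1-\frac{\beta}{d}\int_0^{\max(x,0)}e^{-\nu s}\,\dd s,
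\]
so the indicator of this event divided by $g_\theta(x)$ has mean one.
On a general graph, we divide by one such factor for each neighbor.
With $h_\theta:=-\log g_\theta$, put
\[
S_v(t):=1_{\{T_v>t\}},
\qquad
H_v^\theta(t):=\sum_{u\sim v}h_\theta(t-T_u),
\qquad
W_v^\theta(t):=S_v(t)e^{H_v^\theta(t)}.
\]
For any candidate $\theta$, these can be computed from the infections up to time $t$.
We omit the parameter when it is the true one, and a prime indicates a second parameter $\theta'\in\Theta$.
Write $\Delta_1:=\beta'-\beta$ and $\Delta_2:=\nu'-\nu$, so that $\|\theta'-\theta\|\asymp|\Delta_1|+|\Delta_2|$.
The two rates affect $h$ differently at small ages:

\begin{lemma}\label{lem.kernel}
Put $\ell(x):=\min(\max(x,0),1)$.
Then $h\asymp\ell/d$ and $|h-(1-g)|\leq C/d^2$, and
\[
h'-h=\Delta_1\alpha_1-\Delta_2\alpha_2
\]
for some functions $\alpha_i\asymp\ell^i/d$.
In particular, $0\leq H_v\leq C$.
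\end{lemma}

\begin{proof}
We have $g\geq\mu/\nu\geq c$ and $\int_0^xs^{i-1}e^{-\nu s}\dd s\asymp\ell(x)^i$ for $x\geq0$ and $i\in\{1,2\}$.
This gives the first two claims.
In the coordinates $(\beta,\nu)$, it also gives $\partial_\beta h\asymp\ell/d$ and $-\partial_\nu h\asymp\ell^2/d$.
Now integrate along the segment from $\theta$ to $\theta'$.
\end{proof}

To handle cycles, we reveal all the clocks of a vertex at the moment it is infected.
Let $\mathcal G_j$ be generated by $u_1,\ldots,u_j$ and their clocks $\rho_{u_i}$ and $E_{u_iv}$.
As in Dijkstra's algorithm, $u_j$ and $\tau_j$ are $\mathcal G_{j-1}$-measurable, and given $\mathcal G_{j-1}$, the clocks of $u_j$ have their original distribution.
For $t\in[0,\infty]$, let $B_{jv}(t)$ indicate that $\xi_{u_jv}$ is finite and at most $t-\tau_j$.
Put
\[
Y_{jv}(t):=\frac{1-B_{jv}(t)}{g(t-\tau_j)}-1,
\qquad
W_{j,v}(t):=\prod_{i\leq j}(1+Y_{iv}(t)),
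\]
where $B_{jv}:=Y_{jv}:=0$ if $\tau_j=\infty$, $v\not\sim u_j$ or $v=o$.
Every subproduct of $W_{j,v}$ lies in $[0,C]$.
Since $v$ is susceptible exactly when no neighbor has transmitted to it, telescoping gives
\begin{equation}\label{eq.telescope}
W_v(t)-1=\sum_{j}W_{j-1,v}(t)Y_{jv}(t)
\qquad(v\neq o,\ t<\infty),
\end{equation}
and the terms with $\tau_j\geq t$ vanish.
The next lemma shows that these terms are martingale differences, so that $\EE W_v(t)=1$ on every graph.

\begin{lemma}\label{lem.increment}
Let $t_v\in[0,\infty]$ and $w_v\in[0,C]$ be $\mathcal G_{j-1}$-measurable.
On $\{\tau_j<\infty\}$, it holds that $\EE[Y_{jv}(t_v)|\mathcal G_{j-1}]=0$ and
\[
\EE\Big[\Big(\sum_vw_v|Y_{jv}(t_v)|\Big)^2\,\Big|\,\mathcal G_{j-1}\Big]
\leq\frac Cd\sum_{v\sim u_j}w_v\,\ell(t_v-\tau_j).
\]
\end{lemma}

\begin{proof}
The first claim is the definition of $g$.
Put $\ell_v:=\ell(t_v-\tau_j)$ and $y:=d^{-1}\sum_{v\sim u_j}w_v\ell_v\leq C$.
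We have $|Y_{jv}(t_v)|\leq B_{jv}(t_v)+C\ell_v/d$.
Given also $\rho:=\rho_{u_j}$, the indicators $B_{jv}(t_v)$ are independent with means at most $\lambda(1+\rho)\ell_v$.
The conditional second moment is therefore at most $C(1+\rho)y+C(1+\rho)^2y^2$, and we average over $\rho$.
\end{proof}

We build two statistics from the residuals $W_v-1$.
The first adds them over the whole graph and over each neighborhood:
\[
f_\theta(t):=\sum_{v\in V}(W_v^\theta(t)-1),
\qquad
F_\theta(t):=\bigg(f_\theta(t),\ \Big(\frac1{\sqrt d}\sum_{v\sim u}(W_v^\theta(t)-1)\Big)_{u\in V}\bigg).
\]
At the true parameter, this vector is small even in a window that depends on the data:

\begin{lemma}\label{lem.global}
For every $k\geq1$, it holds that
$\displaystyle\EE\sup_{0\leq s\leq\tau_k}\int_{\max(s-1,0)}^s\|F(t)\|^2\,\dd t\leq Ck$.
\end{lemma}

\begin{proof}
Write $F=\sum_v(W_v-1)\phi_v$, where the $\phi_v$ are deterministic vectors with $\|\phi_v\|^2\leq2$.
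Put
\[
D_j(t):=\sum_vW_{j-1,v}(t)Y_{jv}(t)\phi_v,
\qquad
\tilde D_j(t):=(D_j(t)-D_j(\infty))1_{\{t\geq\tau_j\}}.
\]
For finite $t\leq\tau_k$, the identity~\eqref{eq.telescope} gives
\[
F(t)=-\phi_o+\sum_{j\leq N(t)}D_j(\infty)+\sum_{j\leq k}\tilde D_j(t).
\]
Lemma~\ref{lem.increment} and Doob's inequality give $\EE\max_{i\leq k}\|\sum_{j\leq i}D_j(\infty)\|^2\leq Ck$.
For each $t$, the $\tilde D_j(t)$ are also martingale differences.
It therefore suffices to show that $\sum_{j\leq k}\EE\int_0^\infty\|\tilde D_j\|^2\dd t\leq Ck$.

For $t\geq\tau_j$, put $\delta_j(t):=\sum_v|Y_{jv}(t)-Y_{jv}(\infty)|$ and $b_j:=\sum_vB_{jv}(\infty)$.
Then
\[
\delta_j(t)\leq Cb_j1_{\{t<\tau_j+\rho_{u_j}\}}+Ce^{-(t-\tau_j)/K}.
\]
Given $\mathcal G_{j-1}$ and $\rho_{u_j}$, the variable $b_j$ is binomial with mean at most $\beta\rho_{u_j}$.
Hence $\EE\int_{\tau_j}^\infty(\delta_j+\delta_j^2)\dd t\leq C$.
Next, put
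\[
w_{jv}(t):=|W_{j-1,v}(t)-W_{j-1,v}(\infty)|\leq C\sum_{i<j}|Y_{iv}(t)-Y_{iv}(\infty)|.
\]
We have $\|\tilde D_j(t)\|\leq C\delta_j(t)+C\sum_vw_{jv}(t)|Y_{jv}(\infty)|$ for $t\geq\tau_j$, and so Lemma~\ref{lem.increment} gives
\[
\sum_{j\leq k}\EE\int_0^\infty\|\tilde D_j\|^2\dd t
\leq Ck+\frac Cd\,\EE\sum_{j\leq k}\sum_{v\sim u_j}\int_{\tau_j}^\infty w_{jv}\,\dd t
\leq Ck+C\,\EE\sum_{i\leq k}\int_{\tau_i}^\infty\delta_i\,\dd t
\leq Ck.
\]
The middle step uses that each $v$ is adjacent to at most $d$ of the $u_j$.
\end{proof}

The second statistic inspects each vertex shortly after its first exposure, when Lemma~\ref{lem.kernel} says that recovery has had little effect.
Fix an integer $m\geq1$ and a delay $a\in(0,1]$.
Put $\sigma_v:=\min_{u\sim v}T_u$ and $t_v:=\sigma_v+a$, and let $X$ be the set of $v\neq o$ for which $\sigma_v$ is finite and at most $\tau_m+1$.
Define
\[
J_\theta:=\sum_{v\in X}(W_v^\theta(t_v)-1),
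\qquad
L_v:=\frac1d\sum_{u\sim v}\ell(t_v-T_u),
\qquad
L:=\sum_{v\in X}L_v.
\]
Note that $a/d\leq L_v\leq1$ for $v\in X$, and that $|X|\geq m-1$ when $\tau_m<\infty$.

\begin{lemma}\label{lem.early}
For all $L_0,z>0$, it holds that $\PP\{L\geq L_0,\ |J|>zL/\sqrt{L_0}\}\leq C/z^2$.
\end{lemma}

\begin{proof}
If $v\sim u_j$, then $\sigma_v=\tau_i$ for some $i\leq j$, and so $t_v$ is known from $\mathcal G_{j-1}$.
The same is true of $\{v\in X\}$, since it holds automatically for $v\neq o$ when $j\leq m$, and $\tau_m$ is known when $j>m$.
By~\eqref{eq.telescope} and Lemma~\ref{lem.increment}, $J$ is the final value of a martingale whose predictable variation is at most $CL$.
Stop this martingale before its variation exceeds $Cy$ and apply Chebyshev's inequality to get $\PP\{L\leq y,\ |J|>x\}\leq Cy/x^2$.
Now take $y=2^{i+1}L_0$ and $x=2^iz\sqrt{L_0}$, and sum over $i\geq0$.
\end{proof}

Algorithm~\ref{alg.main} selects a parameter that makes both statistics small.
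It uses $\Lambda:=\lceil2e^{2K}\rceil$, a delay $a=a(K)$ that is chosen in the proof, and the notation
\[
\Phi_j(\theta):=\frac1j\int_{\tau_j}^{\tau_j+1}\|F_\theta(t)\|\,\dd t.
\]
All of our estimators output a fixed point of $\Theta$ if a quantity they need is unobserved or undefined.

\begin{algorithm}[t]
\KwData{Graph $G$, bounds $d$ and $K$, infections $\{(u_j,\tau_j)\}_{j\leq k}$}
\KwResult{Estimate $\hat\theta$ of $(d\lambda,\mu)$}
Put $m:=\lfloor k/\Lambda\rfloor$.\\
Find the exposed set $X$, the times $\{t_v\}_{v\in X}$ and the total exposure $L$.\\
Output a minimizer $\hat\theta$ of $\Phi_m(\vartheta)+|J_\vartheta|/L$ over $\vartheta\in\Theta$.
\caption{SIR parameter estimation from reweighted survivors\label{alg.main}}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm.main}
Fix $K\geq4$ and $\delta\in(0,1)$.
There exists $C=C(K,\delta)$ such that, for every $k\geq2$ and in each case below, an estimator $\hat\theta$ based on the first $k$ infections satisfies
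\[
\PP_\theta\{\tau_k<\infty,\ \|\hat\theta-\theta\|>C\epsilon\}\leq\delta
\]
for every source and every $\theta\in\Theta$.
\begin{itemize}
\item[(a)] $G$ is any graph of maximum degree at most $d$, and $\epsilon=\sqrt{d/k}$.
Here $\hat\theta$ is the output of Algorithm~\ref{alg.main}, and $C=C_0(K)/\sqrt\delta$.
\item[(b)] $G$ is any $d$-regular graph, and
$\displaystyle\epsilon=\min\bigg\{\frac1{\sqrt{\log k}},\ \Big(\frac{d^2}{k^3}\Big)^{1/8}\bigg\}$.
\end{itemize}
\end{theorem}

The theorem yields a conditional guarantee whenever $\PP\{\tau_k<\infty\}$ is bounded below.
Some such restriction is needed: on a path with the source at one end, the law of the data given $\tau_k<\infty$ depends only on $\lambda+\mu$.
Our lower bounds hold for outbreaks that are likely to spread.

\begin{theorem}\label{thm.lower}
There is an absolute constant $c>0$ such that, for $K\geq4$, $k\geq2$ and in each case below, every estimator $\hat\mu$ based on the first $k$ infections satisfies
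\[
\PP_\theta\{\tau_k<\infty,\ |\hat\mu-\mu|\geq c\epsilon\}\geq\tfrac14
\]
for some $\theta\in\Theta$.
\begin{itemize}
\item[(a)] $G$ is $d$-regular with $d\geq3$ and girth greater than $2k$, and $\epsilon=k^{-1/2}$.
\item[(b)] $G=K_{d+1}$ with $d\geq2k$, and $\epsilon=(\log k+k^3/d^2)^{-1/2}$.
\end{itemize}
\end{theorem}

Graphs as in (a) exist for all $d\geq3$ and $k$~\cite{ES}.
For $\delta<1/4$, the best worst-case error over $d$-regular graphs is thus of exact order $k^{-1/2}$ when $d\geq3$ is fixed, and of exact order $(\log k)^{-1/2}$ when $d\geq k^{3/2}$.
It is $O(k^{-\gamma/4})$ when $d\leq k^{3/2-\gamma}$.
For comparison with~\cite{CM}, we state a version with a time window, which needs no prior bound $K$.

\begin{corollary}\label{cor.window}
Fix $d$ and $\lambda,\mu>0$.
Consider graphs $G_n$ of maximum degree at most $d$, times $t_n\to\infty$, numbers $r_n\to\infty$, and events $\mathcal A_n\subseteq\{N(\infty)\geq r_n\}$ with $\liminf\PP(\mathcal A_n)>0$.
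There is an estimator based on $G_n$ and $\{U(t)\}_{t\leq t_n}$ such that, conditioned on $\mathcal A_n$, we have $N(t_n)\to\infty$ in probability and
\[
|\hat\lambda-\lambda|+|\hat\mu-\mu|\leq\frac{\log N(t_n)}{\sqrt{N(t_n)}}
\]
with probability tending to $1$.
\end{corollary}

\begin{proof}
Choose $K_j\to\infty$ so slowly that $C_0(K_j)\leq j^{1/8}$ for large $j$.
Run Algorithm~\ref{alg.main} with $k=2^j$ and $K=K_j$, where $j:=\lfloor\log_2N(t_n)\rfloor$.
For large $j_0$, Theorem~\ref{thm.main}(a) with $\delta=j^{-3/2}$ bounds the error by $j^{7/8}\sqrt{d/2^j}$ simultaneously for all $j\geq j_0$ with $\tau_{2^j}<\infty$, except with probability $\sum_{j\geq j_0}j^{-3/2}$.
If $\tau_k<\infty$, then $\tau_k\leq\sum_{i<k}\rho_{u_i}$.
Hence $\PP(\mathcal A_n\cap\{N(t_n)<2^{j_0}\})\to0$.
Let $n\to\infty$ and then $j_0\to\infty$.
\end{proof}

The main theorem of~\cite{CM} concerns the case in which $t_n$ and $r_n$ are multiples of $\log n$ and $\mathcal A_n$ is the event that the ball of radius $r_n$ around the source is a tree which the outbreak escapes.

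\section{Proof of Theorem~\ref{thm.main}}

Given $z\geq1$, let $\mathcal E_j$ be the event that $N(\tau_j+2)<\Lambda j$ and
\[
\int_{\max(s-1,0)}^s\|F(t)\|\,\dd t\leq z\sqrt j
\qquad\text{for all }0\leq s\leq\tau_j+1.
\]
After time $\tau_j$, the process $N$ is dominated by a Yule process of rate $K$ started from $j$ individuals.
At time $2$, this process has mean $je^{2K}$ and variance at most $je^{4K}$.
Chebyshev's inequality and Lemma~\ref{lem.global} with $k=\Lambda j$ therefore give
\begin{equation}\label{eq.good}
\PP(\{\tau_j<\infty\}\cap\mathcal E_j^c)\leq C/z^2
\qquad(1\leq z\leq\sqrt j).
\end{equation}
Put $m:=\lfloor k/\Lambda\rfloor$.
On $\mathcal E_m$, we have $\tau_m+2<\tau_k$, so everything in Algorithm~\ref{alg.main} is observed.
We will also use that
\begin{equation}\label{eq.count}
N=\sum_vS_v(e^{H_v}-1)-f\leq C\sum_vS_vH_v+|f|.
\end{equation}
We first show that Algorithm~\ref{alg.main} is accurate when many vertices have been exposed:

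\begin{lemma}\label{lem.wide}
For a suitable $a=a(K)$, all $1\leq n_0\leq dk$ and all $z\geq1$, Algorithm~\ref{alg.main} satisfies
\[
\PP\big\{\tau_k<\infty,\ |X|\geq n_0,\ \|\hat\theta-\theta\|>Cz\sqrt{d/n_0}\big\}\leq C/z^2.
\]
\end{lemma}

\begin{proof}
Put $\theta':=\hat\theta$ and $\eta:=z\sqrt{d/(an_0)}$.
The constants in this proof do not depend on $a$.
Since $\Theta$ is bounded, we may assume that $\eta$ is smaller than any given constant, and then $z/\sqrt m\leq C\eta\leq1$.
By~\eqref{eq.good} and Lemma~\ref{lem.early} with $L_0=an_0/d$, we may work on the event that $\mathcal E_m$ holds and $|J|\leq\eta L$.
The objective of Algorithm~\ref{alg.main} is then at most $C\eta$ at $\theta$, and hence also at $\theta'$.

We first bound $\Delta_2$ in terms of $\Delta_1$.
Put
\[
A_i(t):=\frac1d\sum_vS_v(t)\sum_{u\sim v}\ell(t-T_u)^i.
\]
At most $dN$ terms are nonzero, so $A_1\leq N$ and, by Cauchy--Schwarz, $A_1^2\leq NA_2$.
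Then~\eqref{eq.count} gives $N\leq CA_1+|f|\leq N/2+CA_2+|f|$.
Integrating over $[\tau_m,\tau_m+1]$, where $m\leq N\leq\Lambda m$, we obtain $\int A_1\leq Cm$ and $\int A_2\geq cm$.
By the mean value theorem and Lemma~\ref{lem.kernel}, we have $f'-f=\Delta_1\tilde A_1-\Delta_2\tilde A_2$ with $\tilde A_i\asymp A_i$.
Since $\int|f'-f|\leq C\eta m$, it follows that
\begin{equation}\label{eq.cone}
|\Delta_2|\leq C_1(|\Delta_1|+\eta)
\end{equation}
for some $C_1=C_1(K)$.

It remains to bound $\Delta_1$, and we may assume $|\Delta_1|\geq\eta$.
By~\eqref{eq.cone} and Lemma~\ref{lem.kernel}, we can fix $a=a(K)$ so small that $|\Delta_2|\alpha_2(x)\leq\frac12|\Delta_1|\alpha_1(x)$ for all $x\leq a$.
Every age $t_v-T_u$ that appears in $J$ is at most $a$.
Hence all terms of $J'-J$ have the sign of $\Delta_1$, and
\[
|J'-J|\geq c|\Delta_1|L^*,
\qquad
L^*:=\sum_{v\in X}S_v(t_v)L_v.
\]
Since $L_v\leq1$, we also have
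\[
L-L^*\leq\sum_{v\in X}(1-S_v(t_v))=\sum_{v\in X}S_v(t_v)(e^{H_v(t_v)}-1)-J\leq CL^*+\eta L.
\]
Thus $L^*\geq cL$.
As $|J'-J|\leq C\eta L$, we conclude that $|\Delta_1|\leq C\eta$.
\end{proof}

Part (a) follows by taking $n_0=m-1$; it is trivial when $m<2$.
If $k\geq d^2$, then $\sqrt{d/k}$ is at most both $(d^2/k^3)^{1/8}$ and $k^{-1/4}$, so (a) implies (b).
For the rest of this section, $G$ is $d$-regular and $k\leq d^2$.
We give one estimator for each term of the minimum in (b), and we use the one whose term is smaller.

The term $(d^2/k^3)^{1/8}$ matters only when $k\geq d^{2/3}$.
Lemma~\ref{lem.wide} attains it when $|X|\geq d^{1/2}k^{3/4}$.
Otherwise, the outbreak is confined to so few vertices that the depletion of susceptibles becomes visible:

\begin{lemma}\label{lem.narrow}
Suppose $d^{2/3}\leq k\leq d^2$, and put $n_0:=d^{1/2}k^{3/4}$ and $\epsilon:=(d^2/k^3)^{1/8}$.
There is an estimator $\theta'$ such that, for all $z\geq1$,
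\[
\PP\{\tau_k<\infty,\ |X|<n_0,\ \|\theta'-\theta\|>Cz\epsilon\}\leq C/z^2.
\]
\end{lemma}

\begin{proof}
Put $q:=k/n_0\leq1$, and note that $qd=(q\epsilon)^{-2}\leq\min(k,d)$.
Put $m_1:=\lfloor\kappa qd\rfloor\leq m$, where the constant $\kappa\leq1/\Lambda$ is chosen below.
Let $\theta'$ minimize $\sqrt{m_1}\,\Phi_{m_1}+\sqrt m\,\Phi_m$ over $\Theta$.
We may assume that $z\epsilon$ is small in terms of $\kappa$ and $K$, so that
\[
\eta:=z/\sqrt{m_1}\leq2\kappa^{-1/2}z\epsilon q
\]
is small.
By~\eqref{eq.good}, we may work on $\mathcal E_{m_1}\cap\mathcal E_m$.
For $j\in\{m_1,m\}$, both $\|F\|$ and $\|F'\|$ then have integral at most $2z\sqrt j$ over $[\tau_j,\tau_j+1]$.
Since $m_1\leq\min(j,d)$, we have
\begin{equation}\label{eq.errors}
(1+\sqrt{j/d})\,z\sqrt j+j/d\leq3\eta j.
\end{equation}

If $\psi$ vanishes on $(-\infty,0]$ and $|\psi|\leq C/d$, then exchanging sums and applying Cauchy--Schwarz gives, for every $\vartheta\in\Theta$,
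\begin{equation}\label{eq.bilinear}
\Big|\sum_v(W_v^\vartheta-1)\sum_{u\sim v}\psi(t-T_u)\Big|
\leq\frac Cd\sum_{u\in U(t)}\Big|\sum_{v\sim u}(W_v^\vartheta-1)\Big|
\leq C\sqrt{N/d}\,\|F_\vartheta\|.
\end{equation}
By convexity, $W_v(H_v'-H_v)\leq W_v'-W_v\leq W_v'(H_v'-H_v)$.
Summing over $v$ and applying~\eqref{eq.bilinear} with $\psi=h'-h$ gives
\[
\Big|\sum_v(H_v'-H_v)\Big|\leq C(1+\sqrt{N/d})(\|F\|+\|F'\|).
\]
Put $\tilde N(t):=\beta\int_0^te^{-\nu(t-s)}N(s)\dd s=d\sum_u(1-g(t-T_u))$.
Regularity and Lemma~\ref{lem.kernel} give $\sum_vH_v=\tilde N+O(N/d)$, and likewise for $\theta'$.
With~\eqref{eq.errors}, we obtain
\begin{equation}\label{eq.close}
\int_{\tau_j}^{\tau_j+1}|\tilde N'-\tilde N|\,\dd t\leq C\eta j.
\end{equation}

Next, we express $\tilde N'-\tilde N$ in terms of the depletion
\[
\Gamma:=\sum_vS_v(H_ve^{H_v}-e^{H_v}+1)\asymp\sum_vS_vH_v^2.
\]
Checking the cases $S_v=0$ and $S_v=1$ shows that $\sum_vH_v-N=\Gamma+\sum_v(W_v-1)(1-H_v)$.
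By~\eqref{eq.bilinear} with $\psi=h$, it follows that
\begin{equation}\label{eq.depletion}
\tilde N=N+\Gamma+O\big((1+\sqrt{N/d})\|F\|+N/d\big).
\end{equation}
Define
\[
\langle y\rangle_j:=\int_{\tau_j}^{\tau_j+1}\!\!\int_0^te^{-\nu'(t-s)}y(s)\,\dd s\,\dd t.
\]
This integrates $y$ over $[0,\tau_j+1]$ against a weight that is at most $Ce^{-(\tau_j+1-s)/K}$, and at least $c$ on $[\tau_j,\tau_j+\frac12]$.
On $\mathcal E_j$, we therefore have $\langle N\rangle_j\asymp j$ and $\langle\|F\|\rangle_j\leq Cz\sqrt j$.
The function $\tilde N'-\tilde N$ vanishes at $0$ and has derivative $-\nu'(\tilde N'-\tilde N)+\Delta_1N-\Delta_2\tilde N$.
So its integral over $[\tau_j,\tau_j+1]$ equals $\langle\Delta_1N-\Delta_2\tilde N\rangle_j$.
Combining \eqref{eq.errors}, \eqref{eq.close} and~\eqref{eq.depletion} gives
\begin{equation}\label{eq.two}
|\Delta_1-(1+q_j)\Delta_2|\leq C\eta,
\qquad
q_j:=\frac{\langle\Gamma\rangle_j}{\langle N\rangle_j},
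\qquad j\in\{m_1,m\}.
\end{equation}

Finally, we separate $q_{m_1}$ from $q_m$.
Since $H_v\leq CN/d$ and $\sum_vH_v\leq CN$, we have $\Gamma\leq CN^2/d$, and so $0\leq q_{m_1}\leq C\kappa q$.
By~\eqref{eq.count}, the integral of $\sum_vS_vH_v$ over $[\tau_m,\tau_m+\frac12]$ is at least $c(m/2-z\sqrt m)\geq cm/4$.
Only vertices of $X$ contribute, so Cauchy--Schwarz gives $\langle\Gamma\rangle_m\geq cm^2/n_0$, that is, $q_m\geq cq$.
These constants do not depend on $\kappa$, so we may fix $\kappa$ such that $q_m-q_{m_1}\geq cq/2$.
The two inequalities in~\eqref{eq.two} now give $|\Delta_2|\leq C\eta/q\leq Cz\epsilon$, and then $|\Delta_1|\leq Cz\epsilon$.
\end{proof}

Since $|X|$ is observed, Lemmas~\ref{lem.wide} and~\ref{lem.narrow} together give the second term in (b).
For the first term, we use the fluctuations of the case counts.
The coupling below is standard~\cite{BD}, as is the use of a variance to separate birth and death rates when the population size is observed; see~\cite{DHK}.
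Here we see only the births.

\begin{lemma}\label{lem.log}
Suppose $k\leq d^2$.
There is an estimator $\hat\theta$ such that, for every $\delta\in(0,1)$,
\[
\PP\{\tau_k<\infty,\ \|\hat\theta-\theta\|>C(K,\delta)/\sqrt{\log k}\}\leq\delta.
\]
\end{lemma}

\begin{proof}
Constants may depend on $\delta$ in this proof.
We project our estimate onto $\Theta$, so we may assume that $k$ is large.
Put $n:=\lfloor k^{1/20}\rfloor$.
We will use only the first $n^4$ infections.
On a regular graph, each infected vertex contacts uniformly random neighbors at total rate $\beta$.
Call a contact \emph{wasted} if its target is not susceptible.
The probability that one of the first $n^4$ contacts is wasted is at most $n^8/d\leq k^{-1/10}$.
We may therefore replace the epidemic by a linear birth--death process with rates $\beta$ and $\mu$, in which $I(t)$ individuals are alive and $N(t)$ have ever lived.

Put $r:=\beta-\mu$ and $r_0:=\delta/(2K)$.
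The probability of $\{\tau_n<\infty\}$ increases with $\beta/\mu$.
At $\beta/\mu=1+Kr_0$, it tends to the survival probability, which is less than $\delta/2$.
This settles the case $r\leq r_0$, so assume $r>r_0$.

For a stopping time $s$, put $Z_i(s):=N(s+i)-N(s+i-1)$ for $i\in\{1,2\}$.
Given the past, $(Z_1(s),Z_2(s),I(s+2))$ is a sum of $I(s)$ independent, identically distributed vectors.
These have bounded fourth moments and mean $(\beta b,\beta be^r,e^{2r})$, where $b:=\int_0^1e^{rt}\dd t$.

We compute the variance of $Z_2-e^rZ_1$ for one ancestor.
Let $\chi$ equal $-e^r$ on $(0,1]$ and $1$ on $(1,2]$, and put $\varphi(t):=\int_t^2\chi(x)e^{r(x-t)}\dd x$.
Then $\varphi(0)=\varphi(2)=0$ and $\dot\varphi=-\chi-r\varphi$.
Let $M_+$ and $M_-$ be the compensated counts of births and deaths, so that $\dd I=rI\,\dd t+\dd M_+-\dd M_-$.
Integrating $\dd(\varphi I)$ over $[0,2]$ gives $\int\chi I\,\dd t=\int\varphi\,(\dd M_+-\dd M_-)$, and so
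\[
Z_2-e^rZ_1=\int\chi\,\dd N=\int(\chi+\beta\varphi)\,\dd M_+-\beta\int\varphi\,\dd M_-.
\]
Integration by parts gives $\int e^{rt}\chi\varphi\,\dd t=-\frac r2\int e^{rt}\varphi^2\dd t$.
The variance is therefore
\[
\int_0^2e^{rt}\big(\beta(\chi+\beta\varphi)^2+\mu\beta^2\varphi^2\big)\dd t=\beta b\gamma,
\qquad
\gamma:=\gamma_0(r)+\beta\mu\,\gamma_1(r),
\]
where $\gamma_0:=b^{-1}\int_0^2e^{rt}\chi^2\dd t$ and $\gamma_1:=2b^{-1}\int_0^2e^{rt}\varphi^2\dd t$ are smooth, positive functions of $r\in[0,K]$.

Put $p:=\lfloor(\log n)/(4K)\rfloor$ and $s_i:=\tau_n+2i$.
Let $\hat r$ be the point of $[0,K]$ closest to $\log(Z_2(\tau_{n^3})/Z_1(\tau_{n^3}))$, and put
\[
\hat\gamma:=\frac1p\sum_{i=0}^{p-1}\frac{(Z_2(s_i)-e^{\hat r}Z_1(s_i))^2}{Z_1(s_i)}.
\]
On $\{\tau_{n^4}<\infty\}$, the following hold outside an event of probability $o(1)$, uniformly in $\theta$.
\begin{itemize}
\item We have $I(\tau_j)\geq cj$ for $j\in\{n,n^3\}$.
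Indeed, the number of deaths before $\tau_j$ is at most a sum of $j-1$ independent geometric variables of mean $\mu/\beta\leq1-r_0/K$.
\item We have $N(s_p)\leq n^2$ and $N(\tau_{n^3}+2)<n^4$, by comparison with the Yule process, since $ne^{2Kp}\leq n^{3/2}$.
In particular, $\hat r$ and $\hat\gamma$ are observed.
\item We have $|\hat r-r|\leq n^{-5/4}$, by Chebyshev's inequality and $I(\tau_{n^3})\geq cn^3$.
\item For all $i<p$, we have $I(s_{i+1})\geq I(s_i)$ and $|Z_1(s_i)/I(s_i)-\beta b|\leq n^{-1/4}$.
By Chebyshev's inequality, each step fails with probability $O(n^{-1/2})$ given the previous ones.
\end{itemize}
Replacing $\hat r$ by $r$ thus changes $\sqrt{\hat\gamma}$ by at most $Cn^{-5/4}\max_i\sqrt{Z_1(s_i)}\leq Cn^{-1/4}$.
Replacing each denominator by $\beta bI(s_i)$ then changes the average by a factor $1+O(n^{-1/4})$.
Define the resulting terms to equal $\gamma$ when $I(s_i)=0$.
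Each has conditional mean $\gamma$ and bounded conditional variance given the past at $s_i$.
Hence $|\hat\gamma-\gamma|\leq C/\sqrt p$ outside a further event of probability $\delta/2$.

Put $\hat\pi:=\max\{0,(\hat\gamma-\gamma_0(\hat r))/\gamma_1(\hat r)\}$, so that $|\hat\pi-\beta\mu|\leq C/\sqrt p$.
Since $\beta+\mu=\sqrt{r^2+4\beta\mu}\geq2/K$ and $p\asymp\log k$, the numbers $\frac12(\sqrt{\hat r^2+4\hat\pi}\pm\hat r)$ estimate $\beta$ and $\mu$ to within $C/\sqrt{\log k}$.
\end{proof}

This completes the proof of Theorem~\ref{thm.main}.

\section{Proof of Theorem~\ref{thm.lower}}

All constants in this section are absolute.
Put $\theta_0:=(3,\frac14)$.
In each case, we show that $\PP_{\theta_0}\{\tau_k<\infty\}\geq\frac23$.
We also find $\theta_*\in\Theta$ with recovery rate $\frac14+2c\epsilon$ such that
\begin{equation}\label{eq.twopoint}
\PP_{\theta_0}(\mathcal A)-\PP_{\theta_*}(\mathcal A)\leq\tfrac16
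\end{equation}
for every event $\mathcal A\subseteq\{\tau_k<\infty\}$ determined by the data.
To see that this suffices, take $\mathcal A:=\{\tau_k<\infty,\ |\hat\mu-\frac14|<c\epsilon\}$.
If $\PP_{\theta_0}(\mathcal A)\leq\frac5{12}$, then the conclusion holds at $\theta_0$, and otherwise it holds at $\theta_*$.

For (a), the ball of radius $k-1$ around the source is a tree.
At $\theta_0$, an infected vertex with $d-1$ susceptible children infects none of them with probability $p_0\leq\frac19$, and at least two with probability $p_2\geq\frac89\cdot\frac45$.
Bounding the offspring generating function by a quadratic, as in~\cite{CM}, shows that the extinction probability is at most $p_0/p_2<\frac13$.
Take $\theta_*:=(1+s)\theta_0$ with $s:=8c\epsilon$.
The two epidemics have the same jump chain and at most $2k$ holding times before $\tau_k$.
Their Kullback--Leibler divergence up to $\tau_k$ is thus at most $2k(s-\log(1+s))\leq64c^2$.
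Pinsker's inequality gives~\eqref{eq.twopoint} for small $c$.

For (b), put $\theta_s:=(3+s,\frac14+s)$ for $s\in[0,\frac12]$, so that $r:=\beta-\mu$ does not depend on $s$.
We describe the epidemic by contacts as in Lemma~\ref{lem.log}, and we stop all processes at $\tau_k$.
A contact is wasted with probability $(N-1)/d\leq\frac12$.
At $\theta_0$, infections therefore occur at least six times as fast as recoveries, and so $\PP_{\theta_0}\{\tau_k<\infty\}\geq\frac56$.
Taking $\theta_*:=\theta_{2c\epsilon}$, it remains to prove that
\begin{equation}\label{eq.goal}
|\partial_s\PP_{\theta_s}(\mathcal A)|\leq C\sqrt{\log k+k^3/d^2}.
\end{equation}

Let $I(t)$, $R(t)$ and $w(t)$ count the infected vertices, the recoveries and the wasted contacts.
Put $A(t):=\int_0^tI(x)\dd x$, and note that $\EE A(\tau_j)\leq j/\mu$.
Let $M_+$ be the number of contacts minus $\beta A$, and put $M_-:=R-\mu A$.
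Let $\omega$ record the time of each contact, whether it is wasted, and its target if it is not.
Then $\omega$ determines the data.
On $\{\tau_k<\infty\}$, the joint density of $\omega$ and the set $\mathcal D$ of recovery times is
\[
p(\omega,\mathcal D)=c(\omega)\,\beta^{|\omega|}\mu^{|\mathcal D|}e^{-(\beta+\mu)A(\tau_k)}\prod_{t\in\omega\cup\mathcal D}I(t-)
\]
when every $I(t-)$ is positive, and zero otherwise.
Here $c(\omega)$ does not depend on $s$ or $\mathcal D$.
Differentiating gives
\[
\partial_s\PP_{\theta_s}(\mathcal A)=\EE[1_{\mathcal A}\Sigma(\tau_k)],
\qquad
\Sigma:=M_+/\beta+M_-/\mu.
\]
Since $\EE\Sigma(\tau_j)^2\leq Cj$, this alone gives the bound $C\sqrt k$.
To do better, we subtract a part of the score that the data cannot see.
Put $m:=\lceil100y\rceil$, where $y:=C_2\log k\geq1$ and $C_2$ is chosen below.
If $m\geq k$, then~\eqref{eq.goal} already holds, so assume $m<k$.
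For $t\geq\tau_m$, define
\[
\Psi(t):=\int_{\tau_m}^t\mu I(x)e^{(\beta+\mu)(t-x)}\!\!\prod_{\substack{t'\in\omega\cup\mathcal D\\x<t'\leq t}}\!\!\Big(1-\frac1{I(t'-)}\Big)\dd x,
\qquad
\zeta(t):=R(t)-R(\tau_m)-\Psi(t).
\]
The next lemma is an instance of the Georgii--Nguyen--Zessin formula~\cite{NZ}.

\begin{lemma}\label{lem.hidden}
It holds that $\EE[1_{\mathcal A}\zeta(\tau_k)]=0$.
\end{lemma}

\begin{proof}
Fix $\omega$ with $\tau_k<\infty$.
Adding a recovery at time $x$ lowers $I$ by one from then on.
Hence $p(\omega,\mathcal D\cup\{x\})$ equals $p(\omega,\mathcal D)$ times the integrand of $\Psi(\tau_k)$.
Integrating over finite sets $\mathcal D$ and singling out one point after $\tau_m$ gives
\[
\int|\mathcal D\cap(\tau_m,\tau_k)|\,p(\omega,\mathcal D)\,\dd\mathcal D
=\iint_{\tau_m}^{\tau_k}p(\omega,\mathcal D\cup\{x\})\,\dd x\,\dd\mathcal D
=\int\Psi(\tau_k)\,p(\omega,\mathcal D)\,\dd\mathcal D.
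\]
Now integrate over $\omega\in\mathcal A$.
\end{proof}

We may thus replace $\Sigma$ by $\Sigma^*:=\Sigma-\frac r{\beta\mu}\zeta$.
Put $M:=M_++M_-$ and $Z:=\mu I-r\Psi$.
Below, integrands are evaluated at left limits, and $0/0:=0$; note that $\Psi$ jumps to $0$ when $I$ does.
The definition of $\Psi$ gives $\dd\Psi=\mu I\,\dd t-(\Psi/I)\,\dd M$, and $\dd I=rI\,\dd t+\dd M_+-\dd M_--\dd w$.
Using $\frac1\mu-\frac r{\beta\mu}=\frac1\beta$, we obtain, for $t>\tau_m$,
\begin{equation}\label{eq.score}
\dd\Sigma^*=\frac{Z}{\beta\mu I}\,\dd M,
\qquad
\dd Z=\mu(\dd M_+-\dd M_--\dd w)+\frac{r\Psi}I\,\dd M.
\end{equation}
The exponential growth has canceled from $Z$, which will make $Z/I$ small.
Let $\sigma$ be the first time $t\geq\tau_m$ at which $I\leq N/10$ or $\Psi\geq2N$, with $\sigma:=\infty$ if there is none.

\begin{lemma}\label{lem.regular}
If $C_2$ is large enough, then $\PP\{\sigma<\tau_k\}\leq1/k$.
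\end{lemma}

\begin{proof}
Let $\mathcal M$ be any of the following three martingales: the compensated version of $N$, the martingale $M_-$, or $\int_{\tau_m}^{\min(t,\sigma)}(\Psi/I)\dd M$, which we take to be zero before $\tau_m$.
Its jumps are at most $20$ in size, and its predictable variation grows at rate at most $CI$.
So for a small constant $\kappa>0$, both $\exp(\pm\kappa\mathcal M-\kappa A/8)$ are supermartingales.
For large $C_2$, it follows that all three satisfy $|\mathcal M|\leq A/8+y$ at all times, except with probability $6e^{-\kappa y}\leq1/k$.

The infection rate lies in $[\beta I/2,\beta I]$, and $\beta/2-\mu\geq1$.
On this event, we therefore have $I\geq\frac34A-2y$ and $N\leq4A+2y$.
When $N\geq100y$, these imply $I>N/10$ and $A\leq\frac32N$.
Then $\Psi\leq\mu A+A/8+y<2N$ up to and including time $\sigma$.
Neither condition that defines $\sigma$ can hold.
\end{proof}

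We bound $\Sigma^*(\tau_k)$ on three time intervals.
First, $\EE[1_{\mathcal A}|\Sigma^*(\tau_m)|]\leq C\sqrt m\leq C\sqrt{\log k}$.

Second, put $\sigma':=\min(\sigma,\tau_k)$.
For $m\leq j<k$, the variable $w(\tau_{j+1})$ is dominated by a sum of $j$ independent geometric variables of mean at most $2j/d$.
Its second moment is thus at most $C(j+j^4/d^2)$.
Since $|Z(\tau_m)|\leq m$, Doob's inequality and~\eqref{eq.score} give
\[
\EE\sup_{\tau_m\leq t\leq\min(\tau_{j+1},\sigma)}Z(t)^2\leq C(m^2+j+j^4/d^2),
\]
where the supremum is zero if $\tau_m=\infty$.
Before $\sigma'$, we have $I>N/10$, and $N$ jumps at rate at least $I$.
By~\eqref{eq.score}, the second moment of the increment of $\Sigma^*$ over $(\tau_m,\sigma']$ is at most
\[
C\,\EE\int_{\tau_m}^{\sigma'}\frac{Z^2}I\,\dd t
\leq C\,\EE\int_{\tau_m}^{\sigma'}\frac{Z^2}{N^2}\,\dd N
\leq C\sum_{j=m}^{k-1}\frac{m^2+j+j^4/d^2}{j^2}
\leq C\Big(\log k+\frac{k^3}{d^2}\Big).
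\]

Third, suppose $\sigma<\tau_k$, and condition on the past at $\sigma$.
The remaining increment of $A$ has mean at most $4k$, so that of $\Sigma$ has mean absolute value $O(k)$.
The increment of $R$ is at most $k$.
Since $\Psi$ only jumps down, $\Psi(\sigma)\leq2k$.
Since $\Psi\geq0$ and $\Psi-\mu A$ is a local martingale, Fatou's lemma bounds the conditional mean of $\Psi(\tau_k)$ by $Ck$.
By Lemma~\ref{lem.regular}, the interval $(\sigma,\tau_k]$ therefore contributes $O(1)$ to $\EE[1_{\mathcal A}|\Sigma^*(\tau_k)|]$.

Adding the three bounds and applying Lemma~\ref{lem.hidden} proves~\eqref{eq.goal}, and with it Theorem~\ref{thm.lower}.

\section{Discussion}

We have determined the optimal worst-case error for bounded degree and for degree at least $k^{3/2}$.
Between these regimes, our upper and lower bounds do not match.
Heuristically, an outbreak that has exposed $n$ vertices carries information of order $n/d$ in its first exposures and of order $k^3/n^2$ in its depletion.
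Balancing the two suggests a worst-case error of $d^{1/3}/\sqrt k$, up to logarithms, for $k\geq d^{2/3}$, but we have not proved this.
It is also open whether Theorem~\ref{thm.main}(b) holds without regularity, and whether the maximum likelihood estimator attains our rates.
Finally, the identity $\EE W_v(t)=1$ does not use the exponential distribution of the clocks, so it may be useful for models with latent periods or general infectious periods.

\end{document}
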